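# Classification-based Approximate Policy Iteration without the Greedy Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for classification-based approximate policy iteration (CAPI) contain the worst-case greedy policy error $d(\Pi)$. This term does not decrease with data, and it can be positive even when the policy space $\Pi$ contains an optimal policy. We study when it can be removed. Suppose the optimal action-value function has action-gap exponent $\zeta$, the transition densities are bounded in $L_q$, and $\kappa=(1+\zeta)(1-1/q)>1$. Once $d(\Pi)$ and the estimation errors are below an explicit threshold, $d(\Pi)$ disappears from the performance bound. Only the error of approximating the optimal policy remains, and the iterations converge with order $\kappa$. With one rollout per sampled state, the resulting rate in the sample size is minimax optimal up to logarithms. The statement fails whenever $\kappa\le1$. The threshold on $d(\Pi)$ can be replaced by realizability along a sequence of discount factors. If it is simply dropped, every algorithm with reset access needs a number of samples exponential in $1/(1-\gamma)$.

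## I. Introduction

This paper concerns learning a good policy for a discounted Markov Decision Process (MDP) with a large state space and finitely many actions, when the search is confined to a policy space $\Pi$. Classification-based methods [2], [3] alternate between estimating the action-value function of the current policy and fitting a member of $\Pi$ to the estimated greedy actions. Farahmand, Precup, Barreto, and Ghavamzadeh [1] formulated a general version, CAPI, which accepts any policy evaluation method. For two actions and concentrability coefficients at most $C$, their main theorem bounds the performance loss after $K$ iterations, up to constants and a confidence term, by

$$
\frac{C}{(1-\gamma)^2}\Big[d(\Pi)+r^*+\max_k\|\hat Q_k-Q^{\pi_k}\|_\infty^{1+\zeta}\Big]+\gamma^KQ_{\max}.
$$

Here $r^*$ is the estimation error of the classifier, and $\zeta$ is an action-gap exponent shared by all policies in $\Pi$.

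The term $d(\Pi)$ measures how well $\Pi$ represents the greedy policy of each of its own members, including the bad ones. One usually chooses $\Pi$ because the *optimal* policy is believed to be simple, and this does not make $d(\Pi)$ zero. Similar terms appear in the analysis of other policy search methods [4]–[7]. Recent work shows that containing an optimal policy is not enough for efficient learning in general [8], [9].

Our main result, Theorem 4, concerns the same algorithm, with any finite number of actions. It assumes transition densities bounded in $L_q$, with $\kappa=(1+\zeta)(1-1/q)>1$. It also assumes that $d(\Pi)$ and the estimation errors are below a threshold that does not depend on the target accuracy. The bound then becomes

$$
\frac{C^*}{1-\gamma}\Big[d^*(\Pi)+r^*+\max_k\Xi_k+Q_{\max}\,2^{-\kappa^{K-K_0}}\Big].
$$

The approximation error $d^*(\Pi)$, the coefficient $C^*\le C$, and the action-gap assumption refer only to the optimal policy. The number $K_0$ is the length of an initial phase. The evaluation error $\Xi_k$ is at most a constant multiple of $\|\hat Q_k-Q^{\pi_k}\|_\infty^{1+\zeta}$, and it can tend to zero even when $\hat Q_k$ is not a consistent estimate.

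Three further results address the added assumptions.

- Without them, Theorem 3 extends the bound of [1] to many actions, to the error $\Xi_k$, and to an action-gap assumption on $Q^*$ alone.
- Theorem 5 needs no condition on $d(\Pi)$. It raises the discount factor gradually and asks that $\Pi$ approximate the optimal policies met along the way.
- Proposition 7 and Theorem 8 show that the condition $\kappa>1$ is sharp, and that no algorithm can simply dispense with the threshold.

## II. Background and Notation

### A. Markov Decision Processes

The MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, mean rewards in $[0,R_{\max}]$, and a discount factor $\gamma\in(0,1)$. Policies are measurable maps $\pi:\mathcal X\to\mathcal A$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ take values in $[0,Q_{\max}]$, where $Q_{\max}=R_{\max}/(1-\gamma)$. We fix an optimal policy $\pi^*$, write $P^\pi$ for the kernel induced by $\pi$, and set $P^*=P^{\pi^*}$. The integral of $f$ under a distribution $\nu$ is $\nu f$. Suprema over $\Pi$ are assumed measurable.

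For $Q:\mathcal X\times\mathcal A\to\mathbb R$, let $Q(\pi)$ be the function $x\mapsto Q(x,\pi(x))$. Given a sampling distribution $\nu$, define

$$
l_Q(\pi)=\max_aQ(\cdot,a)-Q(\pi),\qquad L_Q(\pi)=\nu\, l_Q(\pi).
$$

We abbreviate $L^{\pi'}=L_{Q^{\pi'}}$ and $L^*=L_{Q^*}$. The performance loss from an initial distribution $\rho$ is $\mathrm{Loss}(\pi;\rho)=\rho(V^*-V^\pi)$.

### B. Action-Gap and Transition Regularity

Let $\mathbf g_Q(x)$ be the difference between the two largest entries of $Q(x,\cdot)$, which is zero at a tie. Put $\omega_Q(t)=\nu(\mathbf g_Q\le t)$. The following is the action-gap condition of [10], modelled on the margin condition in classification [12].

**Assumption A1 (Action-Gap).** There are $c_g>0$ and $\zeta\ge0$ such that $\omega_{Q^*}(t)\le c_gt^\zeta$ for all $t>0$.

We count ties in $\omega_Q$. The assumption in [1] exempts them, but the proof of its Loss Distortion Lemma treats them as absent, and they do matter. Take two states, action-independent transitions, and the two constant policies. Let the first state be a tie, and let the second have gap $1$ and mass $\varepsilon/4$. An evaluation error $\varepsilon$ at the first state makes the classifier choose the wrong policy. The resulting loss is $\varepsilon/4$, which is not $O(\varepsilon^{1+\zeta})$ for $\zeta>0$.

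**Assumption A2 (Transition Densities).** There are $q\in(1,\infty]$ and $C_q<\infty$ such that every $P(\cdot|x,a)$ has a density with respect to $\nu$ whose $L_q(\nu)$-norm is at most $C_q$.

The case $q=\infty$ is the bounded-density condition of [14], also called pushforward concentrability [8], [15]. It holds, for example, when $\nu$ is uniform on a cube and the transitions have uniformly bounded Lebesgue densities. It excludes deterministic dynamics when $\nu$ has no atoms. We write

$$
\theta=1-1/q,\qquad \kappa=\theta(1+\zeta).
$$

## III. CAPI Framework

The algorithm of [1] is as follows. The empirical distribution of the current dataset is denoted by $\nu_n$.

> **Algorithm** CAPI$(\Pi,\nu,K)$
>
> Start from any $\pi_0\in\Pi$. For $k=0,\dots,K-1$:
>
> 1. Draw $\mathcal D_n^{(k)}=\{X_1,\dots,X_n\}$ i.i.d. from $\nu$, independently of the past.
> 2. Set $\hat Q_k\leftarrow\mathrm{PolicyEval}(\pi_k)$.
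> 3. Choose $\pi_{k+1}\in\arg\min_{\pi\in\Pi}\nu_n\,l_{\hat Q_k}(\pi)$.

Step 3 is the same as maximizing $\nu_n\hat Q_k(\pi)$. It uses only the $n|\mathcal A|$ numbers $\hat Q_k(X_i,a)$, which we regard as indexed by $(i,a)$. Unlike [1], we allow them to depend on $\mathcal D_n^{(k)}$.

One choice of PolicyEval is the *single-rollout estimate*. From $X_i$, take a uniformly random action $A_i$ and then follow $\pi_k$. Stop at an independent time that equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. Let $G_i$ be the reward at that time divided by $1-\gamma$, and set

$$
\hat Q_k(X_i,a)=|\mathcal A|\,\mathbb I\{a=A_i\}\,G_i .
$$

This estimate is unbiased, but its error at a given state does not decrease with $n$.

We also study *annealed CAPI* with step $h>0$. At iteration $k$ it evaluates $\pi_k$ with the discount factor $\beta_k$ defined by

$$
\frac1{1-\beta_k}=\min\Big\{1+\frac{kh}{R_{\max}},\ \frac1{1-\gamma}\Big\}.
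$$

Thus $\beta_0=0$, and $\beta_k=\gamma$ for $k\ge K_1:=\lceil Q_{\max}/h\rceil$. The action-value functions for discount factor $\beta$ are written $Q^\pi_\beta$ and $Q^*_\beta$.

## IV. Theoretical Analysis

Section IV-A bounds the loss of one classification step against an arbitrary reference function $Q$. Section IV-B derives performance bounds by taking $Q=Q^{\pi_k}$ and $Q=Q^*$. Section IV-C gives lower bounds. The proofs are in Appendices B and C.

### A. Approximate Policy Improvement Error

An evaluation error matters only through its effect on comparisons between members of $\Pi$. The next definition measures this effect, with a penalty in the spirit of offset complexities [17].

**Definition 1 (Effective Evaluation Error).** For an array $e=(e(X_i,a))_{i,a}$ and $t\ge0$, let

$$
W(e,t)=\sup_{\pi,\pi'\in\Pi}\big\{\nu_n[e(\pi)-e(\pi')]-t\,\nu_n(\pi\ne\pi')\big\},\qquad
\Xi(e)=\inf_{t>0}\big\{c_gt^{1+\zeta}+W(e,t)\big\}.
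$$

As in [1], we measure the capacity of $\Pi$ by local Rademacher complexity [16]. Let $R_n\mathcal F=\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are independent uniform signs. A nonnegative nondecreasing function $\Psi$ is *sub-root* if $\Psi(r)/\sqrt r$ is nonincreasing. We call $r^*$ *admissible for $Q$* if it is the fixed point of a sub-root $\Psi$ such that

$$
\Psi(r)\ge Q_{\max}\,\mathbb E\, R_n\{l_Q(\pi):\pi\in\Pi,\ \nu\, l_Q(\pi)^2\le r\}\qquad(r\ge r^*).
$$

For $z\ge1$, put

$$
\eta=\frac{1408\,r^*}{Q_{\max}}+\frac{93\,Q_{\max}z}{n}.
$$

**Theorem 1.** *Let $Q$ take values in $[0,Q_{\max}]$ and be independent of $\mathcal D_n$, and let $r^*$ be admissible for $Q$. With probability at least $1-4e^{-z}$, simultaneously for all arrays $\hat Q$, all maximizers $\hat\pi$ of $\nu_n\hat Q(\pi)$ over $\Pi$, and all $t>0$,*

$$
L_Q(\hat\pi)\le12\inf_{\pi\in\Pi}L_Q(\pi)+\eta+4W(\hat Q-Q,t)+24\,t\,\omega_Q(2t).\tag{1}
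$$

If $\omega_Q(t)\le c_gt^\zeta$, optimizing over $t$ turns the last two terms into at most $24\cdot2^\zeta\,\Xi(\hat Q-Q)$. To bound this quantity, let $\|e\|_{p,n}$ be the $L_p(\nu_n)$-norm of $\max_a|e(\cdot,a)|$. Let $N_\Pi$ be the largest number of distinct labellings of $n$ states by $\Pi$.

**Proposition 2.**

(a) *We have $\Xi(e)\le c_g(2\|e\|_{\infty,n})^{1+\zeta}$. For $1\le p<\infty$,*
$$
\Xi(e)\le2\,c_g^{\frac{p-1}{p+\zeta}}\,(2\|e\|_{p,n})^{\frac{p(1+\zeta)}{p+\zeta}}.
$$

(b) *Suppose that, given $\mathcal D_n$, the rows $e(X_i,\cdot)$ are independent and each difference $e(X_i,a)-e(X_i,a')$ is centred and sub-Gaussian with variance proxy $\sigma^2$. Then, with probability at least $1-\delta$,*
$$
\Xi(e)\le2\,c_g^{\frac1{2+\zeta}}\Big(\frac{\sigma^2\ln(N_\Pi^2/\delta)}{2n}\Big)^{\frac{1+\zeta}{2+\zeta}}.
$$

(c) *For any two arrays, $\Xi(e+e')\le2^\zeta(\Xi(e)+\Xi(e'))$.*

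Part (a) recovers the evaluation term of [1] and answers the question raised there about $L_p$-norms. Its exponent is the one known for unrestricted greedy policies [11], [13]. Part (b) shows that the classifier averages out noise. Part (c) allows the bias and the noise of an estimator to be treated separately.

### B. Performance Loss of CAPI

Fix $\delta\in(0,1)$, take $z=\ln(8K/\delta)$ in $\eta$, and write $\Xi_k=\Xi(\hat Q_k-Q^{\pi_k})$, computed on $\mathcal D_n^{(k)}$. We need two more definitions.

**Definition 2 (Approximation Errors).** The worst-case greedy policy error and the optimal policy error are

$$
d(\Pi)=\sup_{\pi'\in\Pi}\inf_{\pi\in\Pi}L^{\pi'}(\pi),\qquad d^*(\Pi)=\inf_{\pi\in\Pi}L^*(\pi).
$$

We always have $d^*(\Pi)\le\inf_{\pi\in\Pi}\mathrm{Loss}(\pi;\nu)$, by Lemma 11(a). In particular, $d^*(\Pi)=0$ if $\pi^*\in\Pi$.

**Definition 3 (Concentrability Coefficients).** For $s\in[0,1]$, let

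$$
\Gamma_\rho(s)=\sum_{j=0}^{K-1}\gamma^{(1-s)j}\sum_{m\ge0}\gamma^m\sup_{\pi\in\Pi}\Big\|\frac{d\,\rho(P^*)^j(P^\pi)^m}{d\nu}\Big\|_\infty,\qquad
C^*=(1-\gamma)\Big\|\frac{d\,\rho(I-\gamma P^*)^{-1}}{d\nu}\Big\|_\infty .
$$

A norm is infinite if the density does not exist. In the notation of [1], $\Gamma_\rho(s)=2C_{\rho,\nu}(K,s)/(1-\gamma)$.

Our first bound does not use Assumption A2.

**Theorem 3.** *Let $r^*$ be admissible for every $Q^\pi$ with $\pi\in\Pi$, and put $\bar\Xi_s=\max_{k<K}\gamma^{s(K-1-k)}\Xi_k$. With probability at least $1-\delta$, the following hold for all $s\in[0,1]$.*

(a) *If $\omega_{Q^\pi}(t)\le c_gt^\zeta$ for all $\pi\in\Pi$ and $t>0$, then*
$$
\mathrm{Loss}(\pi_K;\rho)\le\Gamma_\rho(s)\big[12d(\Pi)+\eta+24\cdot2^\zeta\,\bar\Xi_s\big]+\gamma^KQ_{\max}.
$$

(b) *If instead Assumption A1 holds and $\Gamma_\nu(s)<\infty$, then*
$$
\mathrm{Loss}(\pi_K;\rho)\le2\Gamma_\rho(s)\big[12d(\Pi)+\eta+24\,(50\,\Gamma_\nu(s))^\zeta\,\bar\Xi_s+\gamma^{sK}R_{\max}\big].
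$$

Part (a) and Proposition 2(a) imply Theorem 2 of [1], with ties counted. Part (b) keeps the same exponent in the evaluation error when the intermediate policies have no action-gap regularity at all.

For the main result, assume $\kappa>1$ and define

$$
b=24\cdot4^\zeta,\qquad B=\frac{C_q\,Q_{\max}^{1-\theta}}{1-\gamma},\qquad
\varepsilon_0=(2b\,c_gB^{1+\zeta})^{-\frac1{\kappa-1}},
$$

$$
\varepsilon_1=\frac{\varepsilon_0}{6}\Big(\frac{1-\gamma}2\Big)^{1/\theta},\qquad
\tau=B(\varepsilon_0/2)^\theta,\qquad K_0=\Big\lceil\frac{\ln(2Q_{\max}/\tau)}{1-\gamma}\Big\rceil .
$$

None of these depends on $n$, $K$, or $\Pi$. Since $C_q\ge1$ and $c_gQ_{\max}^\zeta\ge1$, both $\varepsilon_0$ and $\tau$ are at most $Q_{\max}$.

**Theorem 4 (Main Result).** *Suppose Assumptions A1 and A2 hold with $\kappa>1$. Let $r^*$ be admissible for $Q^*$ and for every $Q^\pi$ with $\pi\in\Pi$, and let $K>K_0$. With probability at least $1-\delta$, the following implication holds for CAPI. If*

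$$
12d(\Pi)+\eta+b\,\Xi_k+24(\Xi_k/c_g)^{\frac1{1+\zeta}}\le\varepsilon_1\qquad\text{for all }k<K,\tag{2}
$$

*then $d^*(\Pi)\le3d(\Pi)$, the numbers*

$$
\mathcal E_k=12\,d^*(\Pi)+\eta+b\,\Xi_k
$$

*are at most $\varepsilon_0/4$, and for every $\rho$,*

$$
\mathrm{Loss}(\pi_K;\rho)\le\frac{3C^*\varepsilon_0}{1-\gamma}\,
\max\Big\{\max_{K_0\le k<K}\Big(\frac{2\mathcal E_k}{\varepsilon_0}\Big)^{\kappa^{K-1-k}},\ 2^{-\kappa^{K-K_0}}\Big\}.\tag{3}
$$

*In particular, $\mathrm{Loss}(\pi_K;\rho)\le\frac{3C^*}{1-\gamma}\big[2\max_k\mathcal E_k+Q_{\max}2^{-\kappa^{K-K_0}}\big]$.*

The bound improves on [1] in three ways.

First, $d(\Pi)$ occurs only in condition (2). If $\pi^*\in\Pi$ and $d(\Pi)<\varepsilon_1/12$, the loss tends to zero as $K$ grows and the estimation errors vanish, even though $d(\Pi)$ may be positive.

Second, the last iteration contributes $6C^*\mathcal E_{K-1}/(1-\gamma)$. This saves a factor $1/(1-\gamma)$ and involves only the occupancy of the optimal policy. The constant $C_q$ affects the threshold and the higher-order terms, but not this term.

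Third, an error made $j$ iterations before the last is raised to the power $\kappa^j$, whereas in [1] it is multiplied by $\gamma^{sj}$. After the initial phase, accuracy $\varepsilon$ requires $O(\log\log(1/\varepsilon))$ iterations.

The reason is that the two assumptions work together. By A2, a policy with $L^*(\pi_k)=u$ has $Q^{\pi_k}$ uniformly within $Bu^\theta$ of $Q^*$. By A1, a uniform perturbation of that size costs the next classifier only $O(u^{\theta(1+\zeta)})$. The greedy policy of $\pi_k$ therefore no longer needs to belong to $\Pi$.

Condition (2) is used to bring the iterates into the region where $u^\kappa$ is small compared with $u$. Annealing keeps them in that region from the start.

**Theorem 5.** *Run annealed CAPI with $0<h\le h_0:=\tau(1-2^{-\theta(\kappa-1)})$ and $K>K_1$. Suppose Assumption A2 holds, every $Q^*_{\beta_k}$ satisfies Assumption A1 with the same $(c_g,\zeta)$, and $\kappa>1$. Let $r^*$ be admissible for every $Q^*_{\beta_k}$, and put*

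$$
\mathcal E_k=12\inf_{\pi\in\Pi}L_{Q^*_{\beta_k}}(\pi)+\eta+b\,\Xi(\hat Q_k-Q^{\pi_k}_{\beta_k}).
$$

*With probability at least $1-\delta$, if $\mathcal E_k\le2^{-\kappa-1}\varepsilon_0$ for all $k<K$, then (3) holds with $K_1$ in place of $K_0$.*

Here $d(\Pi)$ is unrestricted. The theorem suits problems in which the optimal policy has a known form, such as a threshold rule, for every discount factor.

Both theorems yield sample complexity bounds that need no value function approximator.

**Corollary 6.** *Let $\Pi$ be finite, let the rewards lie in $[0,R_{\max}]$, and use the single-rollout estimate. Suppose Assumptions A1 and A2 hold with $\kappa>1$. Consider either of these cases.*

(i) *We run CAPI, $\pi^*\in\Pi$, and $d(\Pi)\le\varepsilon_1/24$. Put $K'=K_0$.*

(ii) *We run annealed CAPI with $h=h_0$. For every $k$, Assumption A1 holds for $Q^*_{\beta_k}$ and $\Pi$ contains a policy optimal for $\beta_k$. Put $K'=K_1$.*

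*Let $K=K'+\lceil\log_\kappa\log_2n\rceil$ and $\Lambda=\ln(16K|\Pi|^2/\delta)$. If $n\ge n_0\Lambda$, then with probability at least $1-\delta$,*

$$
\mathrm{Loss}(\pi_K;\rho)\le\frac{c(\zeta)\,C^*}{1-\gamma}\;c_g^{\frac1{2+\zeta}}\Big(\frac{|\mathcal A|^2Q_{\max}^2\Lambda}{n}\Big)^{\frac{1+\zeta}{2+\zeta}}.
$$

*For fixed $\zeta$ and $q$, both $n_0$ and $K'$ are polynomially bounded in $|\mathcal A|$, $C_q$, $c_gQ_{\max}^\zeta$, and $1/(1-\gamma)$.*

For comparison, the bound of [1] with $M$ rollouts per state is of order $d(\Pi)+1/n+M^{-(1+\zeta)/2}$, up to logarithms. With a budget $N=nM$, its best value is $d(\Pi)+N^{-(1+\zeta)/(3+\zeta)}$. Corollary 6 removes the first term and improves the exponent of the second.

### C. Lower Bounds

We first show that the condition $\kappa>1$ cannot be weakened, and that $\kappa$ is the exact order of one step.

**Proposition 7.** *Fix $\gamma\in(0,1)$, $\zeta\ge0$, and $q\in(1,\infty]$.*

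(a) *Suppose $\kappa\le1$. For every sufficiently small $u>0$, there are a three-state MDP, a distribution $\nu$, and a space $\Pi=\{\pi^*,\pi_{\rm b}\}$ such that:*

- *$R_{\max}=1$ and $C_q\le18/\gamma$;*
- *both $Q^*$ and $Q^{\pi_{\rm b}}$ satisfy the action-gap condition with $c_g=1$;*
- *all densities in $\Gamma_\nu$ are at most $4/\gamma$;*
- *$d(\Pi)=u$ and $\mathrm{Loss}(\pi_{\rm b};\nu)=3u$.*

*For every $K$, CAPI with exact evaluation started from $\pi_{\rm b}$ returns $\pi_{\rm b}$ with probability tending to one as $n\to\infty$.*

(b) *For every sufficiently small $u>0$, there are an MDP with $R_{\max}=c_g=1$ and $C_q\le4/\gamma$, and a policy $\pi$ with $L^*(\pi)=u$, whose greedy policy $\pi'$ has $L^*(\pi')=u^\kappa/4$.*

Part (a) also shows that, under the assumptions of [1] alone, $d(\Pi)$ cannot be replaced by $d^*(\Pi)$.

The next result applies to all algorithms with *reset access* [4]. Such a learner knows $\mathcal X$, $\mathcal A$, $\gamma$, and $\Pi$. In one call, it either restarts from a fresh draw of $\nu$, or acts in the current state and observes the reward and the next state. It sees $\nu$ only through these draws, and it may output any policy. CAPI with the single-rollout estimate is such a learner.

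**Theorem 8.**

(a) *For every $\gamma$, $\zeta$, and learner making at most $N\ge1$ calls, there is an instance with $|\Pi|=4$, $d(\Pi)=0$, and $R_{\max}=c_g=C_\infty=1$ on which, with probability at least $1/4$,*
$$
\mathrm{Loss}(\hat\pi;\nu)\ge\frac{8^{-(1+\zeta)}}{1-\gamma}\,N^{-\frac{1+\zeta}{2+\zeta}}.
$$

(b) *Let $H\ge4$ be an integer and $\gamma=1-1/H$. There is a space $\Pi$ of $2^H$ policies with two actions that has the following property. For every learner making at most $2^{H/2}/10$ calls, there is an instance with*
$$
R_{\max}=1,\qquad\pi^*\in\Pi,\qquad C_\infty\le34H,\qquad\min_x\mathbf g_{Q^*}(x)\ge\frac1{136H^2},
$$
*on which $\mathrm{Loss}(\hat\pi;\nu)\ge1/(20000H^2)$ with probability at least $1/2$.*

Part (a) is the usual two-point bound from classification. It shows that the exponent in Corollary 6 is optimal. In part (b), Assumption A1 holds for every $\zeta$ with $c_g=(136H^2)^\zeta$. Hence Assumptions A1 and A2 together with $\pi^*\in\Pi$ do not permit polynomial sample complexity. A further condition, such as (i) or (ii), is necessary.

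## V. Comparison with Other Work

The closest work is [1]. The proof of Theorem 1 follows its plan of splitting the states by their action-gap and then applying [16]. The propagation inequality in Lemma 11(b) is due to Lazaric, Ghavamzadeh, and Munos [3]. Their bounds also contain the greedy policy error, and their estimation terms are of order $n^{-1/2}$.

Scherrer [6] compares approximate policy iteration schemes in terms of the error $\epsilon$ of each greedy step. Conservative Policy Iteration [4] has loss of order $C^*\epsilon/(1-\gamma)^2$. The discounted version of Policy Search by Dynamic Programming [5] achieves the factor $1/(1-\gamma)$ with a larger coefficient and a non-stationary policy. In these bounds, $\epsilon$ includes the error of representing intermediate greedy policies. Theorem 4 needs assumptions that they do not. In return it gives the factor $C^*/(1-\gamma)$ for a stationary policy, without that error.

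Krishnamurthy, Li, and Sekhari [8] and Li [9] study finite-horizon problems in which $\Pi$ is not closed under policy improvement. When $\pi^*\in\Pi$ and the transition densities are bounded, [9] gives an upper bound with leading factor $(|\mathcal A|C_\infty)^{2\sqrt H}$ for horizon $H$, and a lower bound $2^{\Omega(\sqrt H)}$. Theorem 8(b) shows that this upper bound has no discounted analogue, even with a uniform action-gap. Corollary 6 identifies conditions under which the cost is polynomial. Hiding a latent state behind a random relabelling, and cancelling reward signals under the reset distribution, are ideas from [8], [9], [24]. The stationary chain to which we apply them is new, as far as we know.

Fast rates under an action-gap condition on $Q^*$ are known for policies that are greedy with respect to an estimate of $Q^*$ [10], [11], [21]. These results involve no projection onto $\Pi$. Kolomeytsev [20] transfers such a condition to iterates that are close to $Q^*$, whereas Theorem 3(b) assumes no closeness. Cao and Zhou [19] use a margin condition in finite-horizon backward induction to control the effect of using estimated policies at later stages. That is related to our local step.

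Fast local convergence of exact policy iteration goes back to its interpretation as Newton's method [18]. Continuation in the discount factor has been analyzed for policy gradient methods in control problems [22], [23]. Our contribution is to show that fast local convergence survives projection onto an arbitrary policy space, to find its order, and to use it to remove $d(\Pi)$.

## VI. Conclusion and Future Work

When $(1+\zeta)(1-1/q)>1$, a sufficiently small worst-case greedy policy error does not limit the accuracy of CAPI. The accuracy is determined by how well the optimal policy can be represented and estimated. When the inequality fails, an arbitrarily small greedy error can persist.

We have not optimized the constants, and we do not know the best dependence of the threshold $\varepsilon_1$ on $1-\gamma$. The analysis assumes that the weighted classification problem is solved exactly, so convex surrogates remain to be studied. It would also be useful to choose the annealing step from data.

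## Appendix A. Concentration Inequalities

**Lemma 9.** *Let $z\ge1$.*

(i) *If $0\le f\le M$, then $\nu_nf\le2\nu f+Mz/n$ with probability at least $1-e^{-z}$.*

(ii) *For measurable $g$, with probability at least $1-2e^{-z}$ we have $\nu_n(g\le t)\le6\nu(g\le t)+3z/n$ for all $t$.*

*Proof.* (i) By convexity, $\mathbb E e^{f(X)/M}\le\exp((e-1)\nu f/M)$. Apply Markov's inequality to $\exp(n\nu_nf/M)$.

(ii) Let $F(t)=\nu(g\le t)$. By the quantile transform we may write $\nu_n(g\le t)=G_n(F(t))$, where $G_n$ is the empirical distribution function of $n$ uniform variables. Put $u_j=2^jz/n$ for $j\ge0$. By (i), $G_n(u_j)\le3u_j$ except with probability $e^{-2^jz}$, and these probabilities sum to at most $2e^{-z}$. For any $u$, the smallest $u_j\ge u$ is at most $\max\{z/n,2u\}$. Monotonicity of $G_n$ gives the claim. ∎

The next statement is the first part of Theorem 3.3 in [16], with $T(f)=\nu f^2$, variance constant $M$, and the parameter $K$ of that theorem equal to $2$.

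**Theorem 10 (Bartlett, Bousquet, and Mendelson).** *Let $\mathcal F$ be a class of functions with values in $[0,M]$. Let $\Psi$ be sub-root with fixed point $r^*$, and suppose $\Psi(r)\ge M\,\mathbb ER_n\{f\in\mathcal F:\nu f^2\le r\}$ for $r\ge r^*$. With probability at least $1-e^{-z}$, every $f\in\mathcal F$ satisfies*

$$
\nu f\le2\nu_nf+1408\,r^*/M+63Mz/n .
$$

## Appendix B. Proofs of the Upper Bounds

We use two immediate properties of $W$:

$$
W(e+e',t+t')\le W(e,t)+W(e',t'),\qquad W(e,t)=0\ \text{ if }\ \max_{i,a,a'}|e(X_i,a)-e(X_i,a')|\le t.\tag{4}
$$

**Proof of Theorem 1.** If $t>Q_{\max}$, then $\omega_Q(2t)=1$ and (1) is trivial. So let $t\le Q_{\max}$. Before drawing the data, fix $\bar\pi\in\Pi$ with $L_Q(\bar\pi)\le\inf_\Pi L_Q+Q_{\max}/n$. Write $e=\hat Q-Q$ and $L_n(\pi)=\nu_nl_Q(\pi)$. Since $\nu_n\hat Q(\hat\pi)\ge\nu_n\hat Q(\bar\pi)$,

$$
L_n(\hat\pi)-L_n(\bar\pi)\le\nu_n[e(\hat\pi)-e(\bar\pi)]\le W(e,t)+t\,\nu_n(\hat\pi\ne\bar\pi).
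$$

Of two distinct actions at $x$, at least one has regret at least $\mathbf g_Q(x)$. Therefore

$$
t\,\mathbb I\{\hat\pi\ne\bar\pi\}\le t\,\mathbb I\{\mathbf g_Q\le2t\}+\tfrac12\big(l_Q(\hat\pi)+l_Q(\bar\pi)\big).
$$

Substituting and rearranging gives the deterministic inequality

$$
L_n(\hat\pi)\le3L_n(\bar\pi)+2W(e,t)+2t\,\nu_n(\mathbf g_Q\le2t).
$$

Apply Theorem 10 to $\{l_Q(\pi):\pi\in\Pi\}$, Lemma 9(i) to $l_Q(\bar\pi)$, and Lemma 9(ii) to $\mathbf g_Q$. None of the three events involves $\hat Q$ or $t$. They hold together with probability at least $1-4e^{-z}$, and then

$$
L_Q(\hat\pi)\le12L_Q(\bar\pi)+4W(e,t)+24t\,\omega_Q(2t)+\frac{1408r^*}{Q_{\max}}+(63+6+12)\frac{Q_{\max}z}n .
$$

The choice of $\bar\pi$ adds at most $12Q_{\max}z/n$. ∎

**Proof of Proposition 2.** (a) The case $p=\infty$ follows from (4). For finite $p$, the inequality $(v-t)_+\le v^pt^{1-p}$ gives

$$
W(e,t)\le\nu_n\big(2\max_a|e(\cdot,a)|-t\big)_+\le(2\|e\|_{p,n})^pt^{1-p}.
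$$

Take $t^{p+\zeta}=(2\|e\|_{p,n})^p/c_g$, or let $t\downarrow0$ if $e=0$.

(b) Condition on $\mathcal D_n$, and fix $t>0$ and a pair $\pi,\pi'$. Let $Z$ be $n$ times the expression in braces in the definition of $W$. It is a sum of independent terms $\xi_i-t$, one for each disagreement, where $\xi_i$ is centred and sub-Gaussian. Thus $\mathbb E\exp(2tZ/\sigma^2)\le1$. A union bound over at most $N_\Pi^2$ pairs of labellings gives $W(e,t)\le v/t$ with probability at least $1-\delta$, where $v=\sigma^2\ln(N_\Pi^2/\delta)/(2n)$. Take $t=(v/c_g)^{1/(2+\zeta)}$.

(c) Use (4) and $(t+t')^{1+\zeta}\le2^\zeta(t^{1+\zeta}+t'^{1+\zeta})$. ∎

Write $\Delta^\pi=V^*-V^\pi$, so that $Q^*-Q^\pi=\gamma P\Delta^\pi\ge0$. The next lemma is known [3], [4]. We include its short proof.

**Lemma 11.** *For all policies $\pi,\pi'$:*

(a) $\Delta^\pi=(I-\gamma P^\pi)^{-1}l_{Q^*}(\pi)=(I-\gamma P^*)^{-1}[Q^\pi(\pi^*)-Q^\pi(\pi)]$;

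(b) $\Delta^\pi\le\gamma P^*\Delta^{\pi'}+(I-\gamma P^\pi)^{-1}l_{Q^{\pi'}}(\pi)$.

*Proof.* The Bellman equations give $(I-\gamma P^\pi)(V^\pi-V^{\pi'})=Q^{\pi'}(\pi)-V^{\pi'}$. Taking either policy to be $\pi^*$ yields (a).

Now let $l=l_{Q^{\pi'}}(\pi)$. The same identity gives $V^\pi-V^{\pi'}\ge-(I-\gamma P^\pi)^{-1}l$. Hence

$$
V^\pi=Q^{\pi'}(\pi)+\gamma P^\pi(V^\pi-V^{\pi'})\ge Q^{\pi'}(\pi^*)-l-\gamma P^\pi(I-\gamma P^\pi)^{-1}l .
$$

The right side equals $V^*-\gamma P^*\Delta^{\pi'}-(I-\gamma P^\pi)^{-1}l$. ∎

From now on, $L_k=L^{\pi_k}(\pi_{k+1})$ and $e_k=\hat Q_k-Q^{\pi_k}$.

**Proof of Theorem 3.** At each iteration, condition on the past and apply Theorem 1 with $Q=Q^{\pi_k}$. All $K$ conclusions hold with probability at least $1-\delta$. Let $M=\max_{k<K}\gamma^{s(K-1-k)}L_k$. Iterating Lemma 11(b) gives

$$
\Delta^{\pi_k}\le\sum_{j=0}^{k-1}(\gamma P^*)^j(I-\gamma P^{\pi_{k-j}})^{-1}l_{Q^{\pi_{k-j-1}}}(\pi_{k-j})+\gamma^kQ_{\max}.\tag{5}
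$$

Integrating the case $k=K$ under $\rho$, we obtain

$$
\mathrm{Loss}(\pi_K;\rho)\le\Gamma_\rho(s)M+\gamma^KQ_{\max}.\tag{6}
$$

In case (a), inequality (1) gives $L_k\le12d(\Pi)+\eta+24\cdot2^\zeta\Xi_k$, and the claim follows.

For (b), put $f_k=\gamma P^*\Delta^{\pi_k}$. Then $Q^{\pi_k}(\pi^*)=V^*-f_k$ and $Q^{\pi_k}\le Q^*$. Hence $\mathbf g_{Q^*}>2t+f_k$ implies $\mathbf g_{Q^{\pi_k}}>2t$. By A1 and Markov's inequality, for every $\lambda>0$,

$$
\omega_{Q^{\pi_k}}(2t)\le c_g\big((2+\lambda)t\big)^\zeta+\frac{\nu f_k}{\lambda t}.
$$

Take $\lambda=48\Gamma_\nu(s)$, and note that $\Gamma_\nu(s)$ and $\Gamma_\rho(s)$ are at least $1/(1-\gamma)$. Then (1) yields

$$
L_k\le12d(\Pi)+\eta+24(50\Gamma_\nu(s))^\zeta\,\Xi_k+\frac{\nu f_k}{2\Gamma_\nu(s)}.\tag{7}
$$

Apply $\gamma\nu P^*$ to (5), and use $\gamma^{s(K-1-k)}L_{k-j}\le\gamma^{-sj}M$ for $1\le j\le k$. This gives

$$
\gamma^{s(K-1-k)}\,\nu f_k\le\Gamma_\nu(s)M+\gamma^{sK}Q_{\max}.
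$$

Multiply (7) by $\gamma^{s(K-1-k)}$, maximize over $k$, and move $M/2$ to the left:

$$
M\le2\big[12d(\Pi)+\eta+24(50\Gamma_\nu(s))^\zeta\bar\Xi_s\big]+\gamma^{sK}R_{\max}.
$$

Insert this in (6) and use $\gamma^KQ_{\max}\le\Gamma_\rho(s)\gamma^{sK}R_{\max}$. ∎

Assumption A2 enters only through the next lemma. Let $D(\pi)=\|Q^*-Q^\pi\|_\infty$.

**Lemma 12.** *Under Assumption A2, for all policies $\pi,\pi'$,*

$$
D(\pi)\le B\,L^*(\pi)^\theta,\qquad D(\pi)\le\gamma D(\pi')+B\,L^{\pi'}(\pi)^\theta .
$$

*The first inequality holds with the same $B$ for every discount factor $\beta\le\gamma$.*

*Proof.* Let $0\le f\le Q_{\max}$. Hölder's inequality gives

$$
(Pf)(x,a)\le C_q\|f\|_{L_{1/\theta}(\nu)}\le C_qQ_{\max}^{1-\theta}(\nu f)^\theta .
$$

The same bound holds for $P(P^\pi)^mf$, whose values are averages of values of $Pf$. Summing over $m$ gives $\beta P(I-\beta P^\pi)^{-1}f\le B(\nu f)^\theta$ for all $\beta\le\gamma$. Now apply $\gamma P$ to the first identity in Lemma 11(a) and to Lemma 11(b). In the latter, use $\gamma P^*\Delta^{\pi'}=(Q^*-Q^{\pi'})(\pi^*)\le D(\pi')$. The argument for $\beta$ is the same. ∎

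**Proof of Theorem 4.** At each iteration, apply Theorem 1 twice, with $Q=Q^{\pi_k}$ and with $Q=Q^*$. All $2K$ conclusions hold with probability at least $1-8Ke^{-z}=1-\delta$. We work on this event and assume (2). Define

$$
x(\pi)=\frac{L^*(\pi)}{\varepsilon_0},\qquad y(\pi)=\frac{(D(\pi)/B)^{1/\theta}}{\varepsilon_0}.
$$

Lemma 12 and the definitions of $\varepsilon_0$ and $\tau$ give

$$
y(\pi)\le x(\pi),\qquad 2b\,c_gD(\pi)^{1+\zeta}=\varepsilon_0\,y(\pi)^\kappa,\qquad D(\pi)\le\tau\iff y(\pi)\le\tfrac12.\tag{8}
$$

*Step 1: the initial phase.* Use (1) with $Q=Q^{\pi_k}$ and the trivial bound $\omega_Q\le1$. Letting $t$ approach the infimum that defines $\Xi_k$, we get

$$
L_k\le12d(\Pi)+\eta+4\Xi_k+24(\Xi_k/c_g)^{\frac1{1+\zeta}}\le\varepsilon_1 .
$$

By the second inequality of Lemma 12,

$$
D(\pi_{K_0})\le\gamma^{K_0}Q_{\max}+\frac{B\varepsilon_1^\theta}{1-\gamma}\le\frac\tau2+\frac\tau2 .
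$$

So $y(\pi_{K_0})\le1/2$.

*Step 2: comparing the approximation errors.* Let $\pi,\pi'\in\Pi$ and $D=D(\pi')$. Since $0\le Q^*-Q^{\pi'}\le D$,

$$
l_{Q^*}(\pi)\le l_{Q^{\pi'}}(\pi)+D\,\mathbb I\{\pi\ne\pi^*\}\le l_{Q^{\pi'}}(\pi)+D\,\mathbb I\{\mathbf g_{Q^*}\le2D\}+\tfrac12l_{Q^*}(\pi).
$$

Integrate, take the infimum over $\pi$, and use A1 and (8):

$$
d^*(\Pi)\le2d(\Pi)+c_g(2D)^{1+\zeta}\le2d(\Pi)+\frac{\varepsilon_0}{24}\,y(\pi')^\kappa .
$$

The choice $\pi'=\pi_{K_0}$ shows that $d^*(\Pi)<\varepsilon_0$. Next let $L^*(\pi')$ decrease to $d^*(\Pi)$. Since $y\le x$ and $\kappa>1$, we obtain $d^*(\Pi)\le2d(\Pi)+d^*(\Pi)/24$. Hence $d^*(\Pi)\le3d(\Pi)$, and $\mathcal E_k\le3\varepsilon_1\le\varepsilon_0/4$.

*Step 3: the local recursion.* Let $D_k=D(\pi_k)$. The function $Q^{\pi_k}-Q^*$ takes values in $[-D_k,0]$, so (4) gives

$$
W(\hat Q_k-Q^*,t+D_k)\le W(e_k,t).
$$

Use (1) with $Q=Q^*$ and with $t+D_k$ in place of $t$. By A1,

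$$
L^*(\pi_{k+1})\le12d^*(\Pi)+\eta+4W(e_k,t)+b\,c_g\big(t^{1+\zeta}+D_k^{1+\zeta}\big).
$$

Optimizing over $t$ gives $L^*(\pi_{k+1})\le\mathcal E_k+b\,c_gD_k^{1+\zeta}$. By (8),

$$
x(\pi_{k+1})\le\max\{2\mathcal E_k/\varepsilon_0,\ y(\pi_k)^\kappa\}.\tag{9}
$$

Start from $y(\pi_{K_0})\le1/2$ and use $y\le x$ at each later step. By induction, $x(\pi_K)$ is at most the maximum in (3). In particular, $x(\pi_K)\le1/2$.

*Step 4: the performance loss.* Put $\pi=\pi_K$ and $D=D(\pi)$. Then

$$
Q^\pi(\pi^*)-Q^\pi(\pi)\le l_{Q^*}(\pi)+D\,\mathbb I\{\pi\ne\pi^*\}\le2l_{Q^*}(\pi)+D\,\mathbb I\{\mathbf g_{Q^*}\le D\}.
$$

The right side is nonnegative. The second identity in Lemma 11(a) therefore gives

$$
\mathrm{Loss}(\pi;\rho)\le\frac{C^*}{1-\gamma}\big[2L^*(\pi)+c_gD^{1+\zeta}\big].
$$

By (8) and $x(\pi)\le1$, we have $c_gD^{1+\zeta}\le\varepsilon_0x(\pi)^\kappa\le L^*(\pi)$. The loss is thus at most $3C^*\varepsilon_0x(\pi_K)/(1-\gamma)$, which proves (3). ∎

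**Proof of Theorem 5.** Apply Theorem 1 at iteration $k$ with $Q=Q^*_{\beta_k}$, and work on the event that all $K$ conclusions hold. Let $D_k=\|Q^*_{\beta_k}-Q^{\pi_k}_{\beta_k}\|_\infty$. We show by induction that $D_k\le\tau$. Since $\beta_0=0$, we have $D_0=0$.

Suppose $D_k\le\tau$. The derivation of (9), carried out for discount factor $\beta_k$, gives $L_{Q^*_{\beta_k}}(\pi_{k+1})\le2^{-\kappa}\varepsilon_0$. By Lemma 12,

$$
\|Q^*_{\beta_k}-Q^{\pi_{k+1}}_{\beta_k}\|_\infty\le B(2^{-\kappa}\varepsilon_0)^\theta=\tau-h_0 .
$$

Mean rewards lie in $[0,R_{\max}]$, so every policy satisfies

$$
0\le Q^\pi_{\beta_{k+1}}-Q^\pi_{\beta_k}\le R_{\max}\Big(\frac1{1-\beta_{k+1}}-\frac1{1-\beta_k}\Big)\le h .
$$

Hence $Q^*_{\beta_{k+1}}\le Q^*_{\beta_k}+h$ and $Q^{\pi_{k+1}}_{\beta_{k+1}}\ge Q^{\pi_{k+1}}_{\beta_k}$. It follows that $D_{k+1}\le\tau-h_0+h\le\tau$.

In particular, $y(\pi_{K_1})\le1/2$. From iteration $K_1$ on, the discount factor is $\gamma$ and $\mathcal E_k\le\varepsilon_0/4$. Steps 3 and 4 above complete the proof. ∎

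**Proof of Corollary 6.** If $0\le f\le Q_{\max}$ and $\nu f^2\le r$, then $\sum_i\sigma_if(X_i)$ is sub-gamma with variance factor $v=nr$ and scale $c=Q_{\max}/3$. The expected maximum of $m$ such variables is at most $\sqrt{2v\ln m}+c\ln m$ [25, Corollary 2.6]. For every $Q$ we may therefore take

$$
\Psi(r)=Q_{\max}\sqrt{\frac{2r\ln(2|\Pi|)}n}+\frac{Q_{\max}^2\ln(2|\Pi|)}{3n}.
$$

Its fixed point is at most $3Q_{\max}^2\ln(2|\Pi|)/n$. Applying Theorem 4 or 5 with confidence parameter $\delta/2$, we have $\eta=O(Q_{\max}\Lambda/n)$.

By Hoeffding's lemma, the single-rollout error satisfies the hypothesis of Proposition 2(b), given the past, with $\sigma=|\mathcal A|Q_{\max}$. So with probability at least $1-\delta/2$, all $K$ effective evaluation errors are at most $2U$, where

$$
U=Q_{\max}\,(c_gQ_{\max}^\zeta)^{\frac1{2+\zeta}}\Big(\frac{|\mathcal A|^2\Lambda}n\Big)^{\frac{1+\zeta}{2+\zeta}}.
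$$

For $n\ge\Lambda$, we have $Q_{\max}\Lambda/n\le U$.

The ratios of $Q_{\max}$ to $\varepsilon_0,\varepsilon_1,\tau$, and $h_0$ are polynomially bounded in the stated parameters. Hence so is $K'$, and the smallness condition of the relevant theorem holds once $n/\Lambda$ exceeds such a polynomial. Finally, $d^*(\Pi)=0$ and $2^{-\kappa^{K-K'}}\le1/n$. Thus (3) is at most $c(\zeta)C^*U/(1-\gamma)$. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Proposition 7.** Let $0<t\le\gamma/2$ and $0<u\le1/8$. The states $x_1,x_2,x_3$ have masses

$$
\nu(x_2)=t^\zeta/4,\qquad\nu(x_3)=u,\qquad\nu(x_1)=1-t^\zeta/4-u\ge5/8 .
$$

Action 1 pays $1$ everywhere. Action 2 pays $1-t$ at $x_2$ and $0$ elsewhere. Every transition leads to $x_1$, except that action 1 at $x_2$ leads to $x_3$ with probability $2t/\gamma$.

The optimal policy always plays action 1, and its gaps are $1,t,1$. Thus A1 holds with $c_g=1$. Also

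$$
C_q\le2+(2t/\gamma)\,u^{-\theta}.
$$

Consider any policy $\pi$ that plays 1 at $x_1$ and 2 at $x_3$. It satisfies

$$
Q^\pi(x_2,1)=Q_{\max}-2t,\qquad Q^\pi(x_2,2)=Q_{\max}-t .
$$

Its gaps are again $1,t,1$, and its greedy policy plays $(1,2,1)$.

(a) Choose $t$ so that $u=t^{1+\zeta}/8$, and let $\pi_{\rm b}=(1,2,2)$. Since $\theta\le1/(1+\zeta)$, we have $u^{-\theta}\le8/t$, so $C_q\le18/\gamma$. Starting from $\nu$, the mass on $x_3$ after one step is at most $4u/\gamma$. After two steps all mass is on $x_1$. This bounds the densities in $\Gamma_\nu$.

We have $L^{\pi_{\rm b}}(\pi_{\rm b})=u$ and $L^{\pi_{\rm b}}(\pi^*)=t\,\nu(x_2)=2u$, so $d(\Pi)=u$. Also $\mathrm{Loss}(\pi_{\rm b};\nu)=t\,\nu(x_2)+u=3u$. By the law of large numbers, each iteration started at $\pi_{\rm b}$ selects $\pi_{\rm b}$ with probability tending to one.

(b) Choose $t=u^\theta$, so that $C_q\le4/\gamma$. The policy $(1,1,2)$ has $L^*=u$. Its greedy policy $(1,2,1)$ has $L^*=t^{1+\zeta}/4=u^\kappa/4$. ∎

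**Proof of Theorem 8(a).** Let $t=N^{-1/(2+\zeta)}/8$. Take two states with $\nu(x_2)=t^\zeta$, draw every next state from $\nu$, and let $\Pi$ contain all four policies. At $x_1$, the actions pay $1$ and $0$. At $x_2$, one action pays $1/2$ and the other pays a Bernoulli reward with mean $1/2\pm t$. Both instances have the stated parameters.

The Kullback–Leibler divergence between the two reward laws is at most $16t^2$. The learner acts at $x_2$ at most $Nt^\zeta$ times in expectation. The divergence between the laws of its observations is therefore at most $16Nt^{2+\zeta}\le1/4$. By Pinsker's inequality, on one of the instances it outputs the wrong action at $x_2$ with probability at least $(1-8^{-1/2})/2>1/4$. Its loss is then at least $t^{1+\zeta}/(1-\gamma)$. ∎

**Proof of Theorem 8(b).** We build a chain of hidden levels whose rewards reveal nothing until $H$ correct actions are taken in a row. We then compute the optimal policy and bound what a learner can find.

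*Step 1: the hidden chain.* The levels are $j\in\{0,\dots,H\}$, and $Tj=\max\{j-1,0\}$. Put

$$
\alpha=\gamma^2,\qquad Z=\tfrac12+\sum_{j=1}^H\alpha^{-j},\qquad\mu(0)=\frac1{2Z},\qquad\mu(j)=\frac{\alpha^{-j}}Z\quad(j\ge1).
$$

Since $\alpha^{-H}\le16$, we have $H\le Z\le17H$. Define

$$
\varphi(j)=\frac1{2Z}+\mathbb I\{j=0\},\qquad\psi(j)=\varphi(j)-\alpha\varphi(Tj)+\frac\alpha Z .
$$

Then $|\psi|\le2$. Let $\mu_m$ be the image of $\mu$ under $T^m$. For $0\le m\le H$, we have $\mu_m\varphi=Z^{-1}\sum_{j=0}^m\alpha^{-j}$. Consequently,

$$
\mu_m\psi=\mu_m\varphi-\alpha\,\mu_{m+1}\varphi+\alpha/Z=0\qquad(0\le m\le H-1).\tag{10}
$$

*Step 2: the MDP.* Let $S=2^H$ and $\mathcal Y=\{0,\dots,H\}\times\{1,\dots,S\}$. The states are pairs $(y,w)\in\mathcal Y\times\{\pm1\}^S$, and the actions are $\pm1$. The space $\Pi$ consists of the policies $\pi^{(i)}(y,w)=w_i$ for $1\le i\le S$.

An instance is specified by an index $I\in\{1,\dots,S\}$ and a permutation $\sigma$ of $\mathcal Y$. The level of $(y,w)$ is the first coordinate of $\sigma^{-1}(y)$. Whenever a level is entered, the state is drawn uniformly from the states of that level. Under $\nu$, the level has law $\mu$. Call an action *correct* if it equals $w_I$. A step from level $j$ proceeds as follows.

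- With probability $\gamma$, the reward is $1/2$. The next level is $Tj$ if the action is correct, and is drawn from $\mu$ otherwise.
- With probability $1-\gamma$, the reward is Bernoulli. Its mean is $1/2+\psi(j)/4$ if the action is correct, and $1/2$ otherwise. The next level is drawn independently from $\mu$.

Since $\min_j\mu(j)\ge1/(34H)$, we have $C_\infty\le34H$. For the same reason, $\nu$ is at least $1/34$ times the uniform distribution on states.

To find the optimal policy, subtract $1/2$ from the mean rewards and divide by $(1-\gamma)/4$. The correct action then earns $\psi(j)$, and the other earns $0$. Let

$$
U(j)=\varphi(j)+\frac{\gamma}{Z(1-\gamma)},\qquad\text{so that}\qquad\mu U=\frac1{Z(1-\gamma)} .
$$

The Bellman backups of $U$ for the correct and the incorrect action are, respectively,

$$
\psi(j)+\alpha U(Tj)+(\gamma-\alpha)\,\mu U=U(j),\qquad\gamma\,\mu U=U(j)-\varphi(j).
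$$

Thus $U$ solves the optimality equation, and $\pi^*=\pi^{(I)}$. In the original scale, the action-gap is $(1-\gamma)\varphi(j)/4\ge1/(136H^2)$.

*Step 3: the learner's observations.* Draw $I$ and $\sigma$ uniformly and independently. Let the learner make $N\le2^{H/2}/10$ calls, each of which reveals one state. We compare this experiment with two others.

In the *idealized* experiment, levels and rewards evolve as above, but each displayed $y$ is an independent uniform element of $\mathcal Y$. Consider call $t$ of the real experiment, conditional on the past and on the new level. The hidden element $\sigma^{-1}(y)$ repeats an earlier one with probability at most $(t-1)/S$. Otherwise, $y$ is uniform on the labels not yet seen. Its conditional law is therefore within total variation $2(t-1)/S$ of uniform. Summing over $t$, the joint laws of $I$ and the learner's output in the two experiments differ by at most $N^2/S\le1/100$.

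In the *null* experiment, all states are independent and uniform. Each reward is independently $1/2$ with probability $\gamma$, and a fair bit otherwise. The learner's observations, actions, and output are then independent of $I$.

Say that a *run* occurs if the learner takes correct actions at $H$ consecutively observed states. In the idealized experiment, condition on $I$ and on everything the learner has seen and done. These determine the last time the level was drawn from $\mu$: the last restart, incorrect action, or reward in $\{0,1\}$. The $m$ steps since that time carry no information about the level, so its conditional law is $\mu_m$. If no run has occurred, then $m\le H-1$, and (10) shows that the next observation has the null law. The idealized and null experiments therefore give equal probabilities to all events on which no run occurs.

We bound the probability of a run in the null experiment. Fix $H$ consecutive states. For $a\in\{\pm1\}^H$, let $F_a$ be the fraction of policies in $\Pi$ that recommend the action sequence $a$ on these states. Because $I$ is independent of the learner's actions, the probability of a run on these states is at most

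$$
\mathbb E\max_aF_a\le\Big(\mathbb E\sum_aF_a^2\Big)^{1/2}\le\big(S^{-1}+2^{-H}\big)^{1/2}=\sqrt2\cdot2^{-H/2}.
$$

The second inequality holds because two distinct members of $\Pi$ agree on all $H$ states with probability $2^{-H}$. A union bound over at most $N$ starting times shows that a run has probability at most $\sqrt2/10$.

Finally, the functions $\pi^{(i)}$ are orthonormal under the uniform distribution. By Bessel's inequality, any output $\hat\pi$ has correlation at least $1/2$ with at most four of them. In the null experiment, it therefore disagrees with $\pi^{(I)}$ on more than a quarter of all states, except with probability $4/S\le1/4$. In the real experiment, the same event has probability at least

$$
1-\frac14-\frac{\sqrt2}{10}-\frac1{100}>\frac12 .
$$

This remains true for some fixed $(I,\sigma)$. On that event, Lemma 11(a) gives

$$
\mathrm{Loss}(\hat\pi;\nu)\ge L^*(\hat\pi)\ge\frac1{136H^2}\cdot\frac1{34}\cdot\frac14\ge\frac1{20000H^2}.\qquad∎
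$$

## References

[1] A.-m. Farahmand, D. Precup, A. M. S. Barreto, and M. Ghavamzadeh, "Classification-based approximate policy iteration: Experiments and extended discussions," arXiv:1407.0449, 2014.

[2] M. G. Lagoudakis and R. Parr, "Reinforcement learning as classification: Leveraging modern classifiers," *ICML*, 2003.

[3] A. Lazaric, M. Ghavamzadeh, and R. Munos, "Analysis of classification-based policy iteration algorithms," *JMLR*, 17(19), 2016. Earlier version in *ICML*, 2010.

[4] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[5] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider, "Policy search by dynamic programming," *NIPS*, 2003.

[6] B. Scherrer, "Approximate policy iteration schemes: A comparison," *ICML*, 2014.

[7] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786.

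[8] A. Krishnamurthy, G. Li, and A. Sekhari, "The role of environment access in agnostic reinforcement learning," *COLT*, 2025; arXiv:2504.05405.

[9] G. Li, "The sample complexity of policy learning with $\mu$-resets," arXiv:2608.07772, 2026.

[10] A.-m. Farahmand, "Action-gap phenomenon in reinforcement learning," *NIPS*, 2011.

[11] Y. Hu, N. Kallus, and M. Uehara, "Fast rates for the regret of offline reinforcement learning," arXiv:2102.00479.

[12] A. B. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Annals of Statistics*, 32(1), 2004.

[13] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Annals of Statistics*, 35(2), 2007.

[14] R. Munos, "Error bounds for approximate policy iteration," *ICML*, 2003.

[15] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," *ICML*, 2021.

[16] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Annals of Statistics*, 33(4), 2005.

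[17] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[18] M. L. Puterman and S. L. Brumelle, "On the convergence of policy iteration in stationary dynamic programming," *Mathematics of Operations Research*, 4(1), 1979.

[19] D. Cao and A. Zhou, "Decision-centered abstractions via orthogonal estimation of difference-of-Q functions," arXiv:2406.08697.

[20] Y. Kolomeytsev, "A convergence framework for deep $V$-learning: Error propagation and sharp action-gap bounds," arXiv:2609.18782, 2026.

[21] S. Wang, J. Blanchet, and P. Glynn, "Fast convergence of policy regret in learning stochastic optimal control," arXiv:2605.26361, 2026.

[22] J. C. Perdomo, J. Umenberger, and M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," arXiv:2110.06418, 2021.

[23] C. X. Chen and A. Agazzi, "A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls," arXiv:2112.07612, 2021.

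[24] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan, "Agnostic reinforcement learning with low-rank MDPs and rich observations," *NeurIPS*, 2021.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
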